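# Expected length at zero versus maximum expected length for variable-width confidence intervals in Gaussian regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Farchione and Kabaila, 2010, consider a normal linear regression model with orthogonal regressors. They describe variable-width confidence intervals that include the hard-thresholding, LASSO, adaptive LASSO and SCAD estimators and have small expected length when the coefficient of interest is zero. The price is a larger expected length elsewhere. We examine how far this trade-off can be improved, for confidence levels $1-\alpha>1/2$.

Suppose that the error variance is known, and measure length in standard errors. If $a<\bar a$ and $\Phi(-a)+\Phi(-\bar a)=\alpha$, then every confidence set whose expected length never exceeds $a+\bar a$ has expected length at least $2a$ at zero. The resulting bound on the saving in expected length is sharp to within a factor $1-2\alpha$. The 95% interval of Farchione and Kabaila has relative efficiency about 0.80 at zero and about 1.21 at worst. We show that, for relative efficiency 0.8 at zero, the best possible worst case lies between 1.078 and 1.097.

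We also find, with exact constants, the largest gain in relative efficiency at zero as the permitted loss $\epsilon$ tends to 0. It is of order $\sqrt{\epsilon}$ when the error variance is known. It is of the larger order $\sqrt{\epsilon\log(1/\epsilon)}$ when the error variance is unknown and the sample size is fixed. These gains are attained by intervals that include the four estimators, for any fixed tuning parameter below the usual critical value.

## 1 Introduction

Thresholding and penalized maximum likelihood estimators are intended for regression models in which many coefficients are thought to vanish. Pötscher and Schneider [12] show that fixed-width confidence intervals built around such estimators are longer than the standard interval. Farchione and Kabaila [5] show that the picture changes for conservative tuning when the width may vary. They use the interval constructed in [4], which includes the hard-thresholding, LASSO, adaptive LASSO and SCAD estimators for a range of tuning parameters.

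They assess this interval by its relative efficiency $e$, the square of the ratio of its expected length to that of the standard interval. Small values are desirable. In their main example, $e$ is 0.8016 when the coefficient is zero and has maximum value 1.2095 (see [4]). Their aim is to make $e$ small at zero while keeping its maximum moderate, and they pursue it indirectly, by minimizing a weighted average of the expected length.

How much can be gained at zero for a given maximum? For point estimators, questions of this type go back to Hodges and Lehmann [6] and Bickel [2]. For confidence sets with known variance, the two extreme cases are classical. Joshi [7] shows that nothing can be gained if no loss is permitted, and Pratt [13] finds the largest gain when the loss is unrestricted. Between these extremes, Benjamini, Hochberg and Stark [1] construct a modified Pratt interval whose length is bounded for all data values. A bound on the *expected* length is a weaker constraint, so it might permit a much larger gain.

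Evans, Hansen and Stark [3] use least favourable priors to find minimax expected length sets for a bounded mean. For prior information about a parameter other than the one of interest, Kabaila, Giri and Leeb [8] prove an admissibility result. Kabaila and Kong [9] and Kabaila and Wijethunga [10] obtain performance bounds numerically, by computing unfavourable discrete priors. We know of no earlier analytic bound, valid for all confidence sets and asymptotically sharp, for the problem posed above.

In Section 3 we prove such a bound in the known variance case. It is in closed form and holds for every value of the maximum expected length. A tapered version of the modified Pratt interval comes close to it and roughly halves the loss in the example of [5]. In Section 4 we show that the bound is asymptotically exact as the permitted loss tends to zero.

Theorem 2 of [5] shows that, for a fixed interval of their form, the known variance case approximates the unknown variance case in large samples. In Section 5 we show that the optimal trade-offs nevertheless have different orders of magnitude for small losses, at every fixed sample size. The proofs are in the appendices.

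## 2 The model and the confidence intervals considered

As in [5] and [12], we reduce the regression model with orthogonal regressors to independent $N(\theta,\sigma^2)$ observations $Y_1,\dots,Y_n$. Let $\bar Y$ and $\hat\Sigma^2$ be the sample mean and the usual unbiased variance estimator. Put
$$\psi=\sqrt n\,\theta/\sigma,\qquad X=\sqrt n\,\bar Y/\sigma,\qquad R=\hat\Sigma/\sigma,\qquad m=n-1 .$$
Then $X\sim N(\psi,1)$ and $mR^2\sim\chi^2_m$ are independent. Let $\phi$ and $\Phi$ be the $N(0,1)$ density and distribution function. Throughout, $0<\alpha<1/2$, and $z$ and $t$ are the $1-\alpha/2$ quantiles of the $N(0,1)$ and $t_m$ distributions. When $\sigma$ is known we set $R=1$ and $t=z$.

A *$1-\alpha$ confidence set* is a jointly measurable, possibly randomized, set for $\theta$ whose coverage probability is at least $1-\alpha$ for all parameter values. It need not be an interval or be equivariant. Let $\ell(\psi,\sigma)$ be its expected Lebesgue measure multiplied by $\sqrt n/\sigma$. For the standard interval this equals $\ell_0=2tE(R)$. The relative efficiency is
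$$e(\psi,\sigma)=\{\ell(\psi,\sigma)/\ell_0\}^2 .$$
We omit $\sigma$ when it is known or when $\ell$ does not depend on it.

The *gain* of a confidence set is $1-\sup_\sigma e(0,\sigma)$, and its *loss* is $\sup_{\psi,\sigma}e(\psi,\sigma)-1$. The supremum of the gain over all $1-\alpha$ confidence sets with loss at most $\epsilon$ is denoted by $G(\epsilon)$ when $\sigma$ is known and by $G_n(\epsilon)$ when $\sigma$ is unknown.

The intervals that we construct have the form used in [4] and [5]. After multiplication by $\sqrt n/\sigma$, this form is
$$\big[-R\,b(-X/R),\;R\,b(X/R)\big].$$
We call such an interval *regular* if it has the following properties.

- Its coverage probability is exactly $1-\alpha$ for all parameter values.
- The function $b$ is increasing, and $b$ and $b^{-1}$ are Lipschitz.
- $b(x)=x+t$ for all sufficiently large $|x|$, so that the interval reverts to the standard one.

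Let $\tau$ be the tuning parameter in standard error units, denoted by $\tau_n$ in [5]. In these units, the hard-thresholding, LASSO, adaptive LASSO and SCAD estimates are odd functions of $x=X/R$ that lie in $[(x-\tau)_+,x]$ for $x\ge0$. A regular interval therefore *includes the four estimators*, for all data values, if
$$[(x-\tau)_+,\,x]\subset[-b(-x),\,b(x)]\qquad\text{for all }x\ge0. \tag{1}$$

## 3 Bounds on the expected length at zero, for any given maximum expected length, when the error variance is known

For each $L>2z$ there are unique numbers $a<z<\bar a$ such that
$$a+\bar a=L,\qquad \Phi(-a)+\Phi(-\bar a)=\alpha. \tag{2}$$

**Theorem 1.** *Suppose that $\sigma$ is known. Let $L>2z$, define $a$ and $\bar a$ by (2), and put $q=\phi(\bar a)/\phi(a)$. Every $1-\alpha$ confidence set satisfies*
$$\ell(0)-2a+\sum_{k\ne0}q^{|k|}\{\ell(kL)-L\}\ \ge\ 0, \tag{3}$$
*where the sum is over the nonzero integers. In particular, if $\ell(kL)\le L$ for all nonzero integers $k$, then $\ell(0)\ge2a$.*

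Appendix A contains the proof. It follows that
$$G(\epsilon)\le 1-(a/z)^2,\qquad\text{where $a$ corresponds to } L=2z\sqrt{1+\epsilon}. \tag{4}$$
Only multiples of $L$ occur in (3). The bound is therefore unchanged if expected length is controlled only for $|\psi|\ge L$, as might be done when the nonzero coefficients are believed not to be small. A geometric prior on a lattice also appears, for a different problem related to point estimation, in a conjecture of Mallows [11].

The next result shows that Theorem 1 is nearly attained. The interval is obtained by tapering the modified Pratt interval of [1].

**Theorem 2.** *Suppose that $\sigma$ is known, and let $L>2z$ and $\delta>0$. There is a regular interval that includes the four estimators for every $\tau\le z$ and satisfies*
$$\sup_\psi\ell(\psi)\le L,\qquad \ell(0)\le 2a+2\int_a^{\bar a}\Phi(-x)\,dx+\delta .$$
*The integral is at most $2\alpha(z-a)$.*

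This is also proved in Appendix A. Hence, for every $L>2z$, the supremum of the saving $2z-\ell(0)$ subject to $\sup_\psi\ell(\psi)\le L$ lies between $2(1-2\alpha)(z-a)$ and $2(z-a)$.

Consider $1-\alpha=0.95$ and the requirement $e(0)\le0.8$. Setting $a=z\sqrt{0.8}\approx1.7530$ gives $\bar a\approx2.3188$, and Theorem 1 shows that $\sup e>1.078$. Setting $a=1.739$ gives $\bar a\approx2.3663$, and the integral in Theorem 2 is approximately $0.0136$. We obtain the following comparison.

| | $e(0)$ | $\sup_\psi e(\psi)$ |
|---|---|---|
| Interval of [4], [5], with $w=0.1$ | $0.8016$ | $1.2095$ |
| Interval of Theorem 2 | $<0.8$ | $<1.097$ |
| Every 95% confidence set with $e(0)\le0.8$ | $\le0.8$ | $>1.078$ |

The interval of Theorem 2 includes the four estimators over the same range $\tau\le z\approx1.96$ that is reported in [5].

## 4 The largest gain for a small loss when the error variance is known

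Theorems 1 and 2 leave a gap of a constant factor as $L\downarrow2z$. A different construction closes it and shows that Theorem 1 has the correct constant.

**Theorem 3.** *Suppose that $\sigma$ is known and $\alpha$ is fixed. As $\epsilon\downarrow0$,*
$$G(\epsilon)\sim\frac{2}{z}\sqrt\epsilon .$$
*For each fixed $\tau_0<z$, the same formula holds if the supremum defining $G$ is restricted to regular intervals that include the four estimators for all $\tau\le\tau_0$. If $1-\alpha\ge0.95$, we may take $\tau_0=z$.*

Appendix B contains the proof.

## 5 The largest gain for a small loss when the error variance is unknown

For fixed $\sigma$, a confidence set that uses $\hat\Sigma$ is a randomized confidence set based on $X$. Also $tE(R)\ge z$, by Jensen's inequality. Theorem 1 therefore gives
$$G_n(\epsilon)\le1-\Big(\frac{a}{tE(R)}\Big)^2,\qquad\text{where $a$ corresponds to } L=2tE(R)\sqrt{1+\epsilon}.$$
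As $n\to\infty$, the right-hand side tends to that of (4), which is asymptotic to $2\sqrt\epsilon/z$ (see Appendix B). Thus
$$\limsup_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ G_n(\epsilon)/\sqrt\epsilon\ \le\ 2/z .$$
In the opposite order the limit is infinite, by the following result.

**Theorem 4.** *Suppose that $\sigma$ is unknown, and fix $\alpha$ and $n\ge2$. As $\epsilon\downarrow0$,*
$$G_n(\epsilon)\sim\frac{2}{\pi^{3/2}E(R)}\sqrt{\frac{n-1+t^2}{n}}\ \sqrt{\epsilon\log(1/\epsilon)} .$$
*For each fixed $\tau_0<t$, the same formula holds if the supremum defining $G_n$ is restricted to regular intervals that include the four estimators for all $\tau\le\tau_0$.*

The proof occupies Appendices C, D and E.

The following informal remarks explain the difference between Theorems 3 and 4. Shifting the acceptance region of each candidate value $y$ by a small amount $s(y)$ shortens the interval at $x$ by about $s(x+t)-s(x-t)$. When the variance is known, the expected savings at $\psi=0,\pm2z,\pm4z,\dots$ form a telescoping sum. This prevents the saving from being concentrated in a narrow peak at zero. When the variance is unknown, the width of the standard interval is random and no such lattice exists. The peak can then be narrowed, to width of order $1/\sqrt{\log(1/\epsilon)}$, before the oscillations in $s$ become too costly.

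## 6 Conclusion

The loss in the main example of [5] can be reduced from about 21% to below 9.7%. This can be done while keeping the gain, exact coverage, eventual reversion to the standard interval and inclusion of the four estimators. No 95% confidence set with $e(0)\le0.8$ reduces it to 7.8%. For small losses, the optimal gains for known and unknown variance differ by an unbounded factor.

The intervals behind Theorems 3 and 4 revert to the standard interval only for very large $|x|$. They establish sharpness and are not proposed for routine use. We have not determined $G(\epsilon)$ exactly for fixed $\epsilon$, or whether $\tau_0=t$ is allowed in Theorem 4.

## A Proofs of Theorems 1 and 2

For $u>\Phi^{-1}(1-\alpha)$, define $\bar u$ by $\Phi(-u)+\Phi(-\bar u)=\alpha$. The map $u\mapsto\bar u$ is a decreasing involution with fixed point $z$ and derivative $-\phi(u)/\phi(\bar u)$. Hence $u+\bar u$ decreases from $\infty$ to $2z$ as $u$ increases to $z$, and increases thereafter. This gives the existence and uniqueness in (2), and also
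$$u+\bar u\le L\qquad\text{for }a\le u\le\bar a. \tag{5}$$
Note that $a>0$ and $0<q<1$.

**Lemma 1.** *For every real $y$, the function*
$$F_y(u)=\sum_{k\ge0}q^k\big\{\Phi(u-y+kL)+q\,\Phi(\bar u+y-(k+1)L)\big\}$$
*is nondecreasing on $[a,\bar a]$.*

*Proof.* We have $F_y'(u)=\phi(u)\sum_{k\ge0}c_k$, where
$$c_k=q^k\,\frac{\phi(y-u-kL)}{\phi(u)}-q^{k+1}\,\frac{\phi(y+\bar u-(k+1)L)}{\phi(\bar u)} .$$
Define $c_k$ by the same formula for $k<0$, and let
$$\rho_+(\xi)=\sum_{k\in\mathbb Z}q^k\,\phi(y+\xi-kL)/\phi(\xi).$$
This is a positive combination of exponential functions of $\xi$, so it is convex. A shift of the summation index gives $\rho_+(\bar a)=\rho_+(-a)$. Since $-u\le-a$ and $\bar u\le\bar a$, the chord of $\rho_+$ over $[-u,\bar u]$ has nonpositive slope. Therefore
$$\sum_{k\in\mathbb Z}c_k=\rho_+(-u)-\rho_+(\bar u)\ge0 .$$

As a function of $k$, the ratio of the first term of $c_k$ to the second is proportional to $\exp\{kL(L-u-\bar u)\}$. By (5), it is nondecreasing. If $c_0\ge0$, it follows that $c_k\ge0$ for all $k\ge0$. If $c_0<0$, it follows that $c_k<0$ for all $k<0$, so that $\sum_{k\ge0}c_k\ge\sum_{k\in\mathbb Z}c_k\ge0$. In both cases $F_y'(u)\ge0$. ∎

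*Proof of Theorem 1.* Let $p(x,y)$ be the probability that the scaled confidence set contains $y$ when $X=x$. Put $M(x)=\sum_{k\in\mathbb Z}q^{|k|}\phi(x-kL)$. As in Pratt [13], Tonelli's theorem gives
$$\sum_kq^{|k|}\ell(kL)=\int\Big\{\int p(x,y)M(x)\,dx\Big\}dy .$$

Fix $y$ and consider the convex function $\rho(\xi)=M(y+\xi)/\phi(\xi)$. From $qM(x)\le M(x+L)\le M(x)/q$ we obtain $\rho(\bar a)\ge\rho(-a)$ and $\rho(a)\le\rho(-\bar a)$. So there is $u\in[a,\bar a]$ with $\rho(\bar u)=\rho(-u)$. By convexity, $\rho$ is at most this common value on $[-u,\bar u]$ and at least this value elsewhere.

The interval $[-u,\bar u]$ has $N(0,1)$ probability $1-\alpha$. The coverage constraint at $y$ and the Neyman–Pearson lemma now give
$$\int p(x,y)M(x)\,dx\ \ge\ \int_{y-u}^{y+\bar u}M(x)\,dx\ =\ F_y(u)+F_{-y}(\bar u)-\sum_kq^{|k|}.$$
The equality follows on writing the $k$th term of the middle integral as $q^{|k|}\{\Phi(u-y+kL)+\Phi(\bar u+y-kL)-1\}$ and regrouping.

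Both $u$ and $\bar u$ lie in $[a,\bar a]$. By Lemma 1, the last expression is at least
$$F_y(a)+F_{-y}(a)-\sum_kq^{|k|}=\sum_kq^{|k|}\big\{\Phi(u_k-y+kL)+\Phi(v_k+y-kL)-1\big\},$$
where $(u_k,v_k)$ is $(a,\bar a)$ for $k>0$, $(a,a)$ for $k=0$ and $(\bar a,a)$ for $k<0$. Each term in braces is nonnegative, and its integral over $y$ is $u_k+v_k$. Hence
$$\sum_kq^{|k|}\ell(kL)\ge2a+L\sum_{k\ne0}q^{|k|},$$
which is (3). ∎

*Proof of Theorem 2.* Let $\gamma>0$ be small. Define $u(y)$ on $[0,1/\gamma]$ by linear interpolation of $u(0)=z$, $u(\gamma)=a$ and $u(1/\gamma)=z$. Put $u(y)=z$ for $y>1/\gamma$. Write $\bar u(y)$ for $\overline{u(y)}$, and extend $u$ by $u(-y)=\bar u(y)$. The set
$$\{y:\ y-u(y)\le X\le y+\bar u(y)\}$$
has coverage probability exactly $1-\alpha$.

The function $u$ is Lipschitz, and $u'\le C\gamma$ almost everywhere, with $C$ independent of $\gamma$. For small $\gamma$, the map $y\mapsto y-u(y)$ is therefore increasing and bi-Lipschitz. If $b$ is its inverse, the set is the regular interval $[-b(-X),b(X)]$. Since $u>0$, and $\bar u(y)\ge z$ for $y\ge0$, condition (1) holds with $\tau=z$.

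If $y_1<y_2$ are the endpoints, then (5) gives
$$y_2-y_1=\bar u(y_1)+u(y_2)\le L+C\gamma(y_2-y_1).$$
So the length is at most $L+O(\gamma)$ for all data values. By dominated convergence, as $\gamma\downarrow0$,
$$\ell(0)=2\int_0^\infty\{\Phi(u(y)-y)-\Phi(-\bar u(y)-y)\}\,dy\ \longrightarrow\ 2a+2\int_a^{\bar a}\Phi(-x)\,dx .$$
Applying this construction with a slightly smaller $L$ proves the first assertion.

Finally, $\Phi(-x)/\phi(x)$ is decreasing. So, for $u<z$,
$$-\frac{d}{du}\int_u^{\bar u}\Phi(-x)\,dx=\Phi(-u)+\phi(u)\frac{\Phi(-\bar u)}{\phi(\bar u)}\le2\Phi(-u)\le2\alpha .$$
Integration over $[a,z]$ proves the second assertion. ∎

## B A family of regular intervals and the proof of Theorem 3

From now on, $C$ and $c$ are positive constants. They may depend on $\alpha$, $n$ and fixed auxiliary quantities such as $\gamma$ and $N$. They do not depend on $x$, $y$, $\psi$ or the asymptotic parameters $\eta$, $h$, $\Omega$. The Fourier transform is $\hat f(\omega)=\int e^{-i\omega y}f(y)\,dy$. Define
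$$K(x,\psi)=E\{R^2\phi(xR-\psi)\},\qquad Kd(\psi)=\int K(x,\psi)d(x)\,dx=E_\psi\{R\,d(X/R)\},$$
and $\Delta v(x)=v(x+t)-v(x-t)$.

When $\sigma$ is unknown, let $F$ be the $t_m$ distribution function and put
$$w(\xi)=\sqrt{\frac{m+\xi^2}{m+t^2}},\qquad \kappa=-\frac{F''(t)}{F'(t)}=\frac{(m+1)t}{m+t^2}.$$
When $\sigma$ is known, put $F=\Phi$, $w=1$ and $\kappa=z$. The next lemma covers both cases. Its proof lets the division of $\alpha$ between the two tails vary with the parameter, as in [14] and [16].

**Lemma 2.** *Suppose that for each small $\eta>0$ we are given an odd Lipschitz function $v$ and numbers $A,Q\ge1$ such that, as $\eta\downarrow0$:*

*(a) $v(y)=\operatorname{sign}(y)$ for $|y|\ge Q$, $|v|+|v'|\le A$ almost everywhere, and $\eta A^2Q^3\to0$;*

*(b) $K\Delta v(\psi)\ge-o(1)(1+|\psi|)^{-2}-o(\eta)$, uniformly in $\psi$.*

*Then for all small $\eta$ there is a regular interval with*
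$$\sup_\psi\ell(\psi)\le\ell_0+\{1+o(1)\}\kappa E(R)\eta^2,\qquad \ell(0)\le\ell_0-\eta K\Delta v(0)+O(\eta^2).$$
*For each fixed $\tau<t$, it satisfies (1) for all small $\eta$. If $v\ge0$ on $(0,\infty)$, it satisfies (1) with $\tau=t$.*

*Proof.* Let $v_0(y)=y/(1+|y|)$. Let $\zeta(y)$ equal 1 for $|y|\le\eta^{-2}$, equal 0 for $|y|\ge\eta^{-3}$, and be linear in $\log|y|$ in between. Choose $\rho\downarrow0$ so slowly that $\eta A^2Q^3$ and the $o(1)$ term in (b) are both $o(\rho)$. Put
$$s=\eta\,\zeta\cdot(v+\rho v_0).$$
Then $|s|\le C\eta A$ and $(1+|y|)|s'(y)|\le C\eta AQ$. For $|y|\ge Q$, these bounds improve to $(1+\rho)\eta$ and $o(\eta)$, respectively.

For small $|u|$, define
$$T(u)=F^{-1}\{1-\alpha/2+F'(t)u\}=t+u+\tfrac12\kappa u^2+O(|u|^3).$$
With $x=X/R$ and $\xi=x-y$, include the point $Ry$ in the scaled confidence set when
$$-T\{-s(y/w(\xi))\}\le\xi\le T\{s(y/w(\xi))\}. \tag{6}$$

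*Coverage.* At the true value $Ry=\psi$, the variable $\xi=(X-\psi)/R$ has distribution function $F$. It is independent of $Rw(\xi)$, which is either 1 or a constant multiple of $\{(X-\psi)^2+mR^2\}^{1/2}$. Since $y/w(\xi)=\psi/\{Rw(\xi)\}$ and $F(T(u))-F(-T(-u))=1-\alpha$, the coverage probability is exactly $1-\alpha$.

*Form of the set.* For small $\eta$, the values of $T$ in (6) lie in $[t/2,2t]$. For $\xi$ in this range, $Y=(x-\xi)/w(\xi)$ satisfies $|\partial Y/\partial\xi|\le C(1+|Y|)$. So $\xi\mapsto T(s(Y))$ is a contraction of $[t/2,2t]$, with constant $O(\eta AQ)$. Let $\xi_+(x)$ be its fixed point.

Since $s$ is odd, (6) is equivalent to $-\xi_+(-x)\le\xi\le\xi_+(x)$. The set thus has the required form, with $b(x)=x+\xi_+(-x)$. The function $\xi_+-t$ has compact support, and its supremum norm and Lipschitz constant are $o(1)$. The interval is therefore regular, and it satisfies (1) for fixed $\tau<t$ and small $\eta$. If $v\ge0$ on $(0,\infty)$, then $T(s(x-t))\ge t$ for $x\ge t$, so $\xi_+(x)\ge t$ there. Also $\xi_+(t)=t$, so the increasing lower endpoint $x-\xi_+(x)$ is nonpositive for $x\le t$. This gives (1) with $\tau=t$.

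*Length.* Since $w(t)=1$, the contraction bound gives
$$|\xi_+(x)-T(s(x-t))|\le C\eta^2A^2Q.$$
For a suitable constant $C_1$ and $|x|>C_1Q$, all the values of $Y$ concerned have $|Y|\ge Q$, and this error is $o(\eta^2)$. Furthermore, $\Delta s=\eta\Delta v+\eta\rho\Delta v_0+O(\eta^3)$ uniformly. Expanding $T$, we obtain
$$\xi_+(x)+\xi_+(-x)\le2t-\eta\Delta v(x)-\eta\rho\Delta v_0(x)+\{1+o(1)\}\kappa\eta^2+C\eta^2A^2Q\,\mathbf 1(|x|\le C_1Q).$$
Now $\Delta v_0(x)\ge c(1+|x|)^{-2}$, so the last term is eventually at most $\frac12\eta\rho\Delta v_0(x)$. Restricting the expectation to the event $\{1\le R\le2,\ |X-\psi|\le1\}$ shows that $K\Delta v_0(\psi)\ge c(1+|\psi|)^{-2}$. Applying $K$ gives
$$\ell(\psi)\le\ell_0+\{1+o(1)\}\kappa E(R)\eta^2-\eta\big\{K\Delta v(\psi)+c\rho(1+|\psi|)^{-2}\big\}.$$
Both length assertions follow, the first by (b) and the choice of $\rho$. ∎

We use two auxiliary functions. The first is a smooth even cut-off $\chi$, with $0\le\chi\le1$, that equals 1 on $[-1/2,1/2]$ and 0 outside $[-1,1]$.

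The second is a smoothed Fejér kernel. Let $k_0$ be a smooth even function with values in $[0,1]$, nonincreasing on $[0,\infty)$, with compact support in $(-1/2,1/2)$. Define $k$ by $\hat k=(k_0*k_0)/\int k_0^2$. Then $k$ is an even Schwartz function, $0\le k\le k(0)$, $\int k=1$, and $\hat k$ has compact support in $(-1,1)$. As $k_0$ increases to the indicator of $(-1/2,1/2)$,
$$k(0)\to\frac1{2\pi},\qquad \hat k(\omega)\to(1-|\omega|)_+, \tag{7}$$
and the Lipschitz constant of $\hat k$ stays bounded.

*Proof of Theorem 3.* For the upper bound, write $a=T(-\eta)$ and $\bar a=T(\eta)$ in (4). Then $2z\sqrt{1+\epsilon}=2z+z\eta^2+O(\eta^3)$, so $\eta\sim\sqrt\epsilon$ and $1-(a/z)^2\sim2\sqrt\epsilon/z$.

For the construction, fix $k$ and put
$$v_1(y)=\frac2\pi\int_0^\pi\hat k(u/\pi)\,e^{u^2/(2z^2)}\,\frac{\sin(uy/z)}{\sin u}\,du .$$
The Fourier transform of $v_1'$ is $2\hat k(z\omega/\pi)e^{\omega^2/2}z\omega/\sin(z\omega)$. It is smooth, has compact support and equals 2 at the origin. So $v_1(y)-\operatorname{sign}(y)$ decreases faster than any power of $|y|$. Since $K\Delta v_1=\phi*\mathbf 1_{[-z,z]}*v_1'$, taking Fourier transforms gives
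$$K\Delta v_1(\psi)=4\pi k(\pi\psi/z)\ge0 .$$

Take $Q=\eta^{-1/4}$ and
$$v(y)=\operatorname{sign}(y)+\chi(y/Q)\{v_1(y)-\operatorname{sign}(y)\}. \tag{8}$$
Then $\sup|v-v_1|=o(\eta)$, and Lemma 2 applies with bounded $A$. The loss is at most $\{1+o(1)\}\eta^2$, and the gain is at least $\{1+o(1)\}4\pi k(0)\eta/z$. Put $\eta=(1-\gamma)\sqrt\epsilon$ and let $\epsilon\downarrow0$. Then let $\gamma\downarrow0$ and use (7). This proves the theorem for $\tau_0<z$.

Now suppose that $1-\alpha\ge0.95$, so that $z>1.959$. It suffices to show that $v_1\ge0$ on $(0,\infty)$ when $k$ is close enough to the limit in (7). For $0<y\le z$ the integrand defining $v_1$ is nonnegative. To treat $y\ge z$, note that $\hat k(u/\pi)-(1-u/\pi)$ vanishes at $0$ and $\pi$ and has a bounded Lipschitz constant. By dominated convergence, $v_1$ converges uniformly to
$$\frac2\pi\int_0^\pi\sin(uy/z)\Big\{\frac1u+r(u)\Big\}du,\qquad r(u)=\frac{(1-u/\pi)e^{u^2/(2z^2)}}{\sin u}-\frac1u .$$
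For $y\ge z$, the term $1/u$ contributes at least $\int_0^{2\pi}u^{-1}\sin u\,du>1.41$ to the integral. From $u(1-u/\pi)\le\sin u\le u$ we obtain
$$|r(u)|\le\max\big\{1/\pi,\ (e^{u^2/(2z^2)}-1)/u\big\}.$$
The right-hand side is nondecreasing and convex. It is below $0.35$ at $u=2$ and below $0.84$ at $u=\pi$. Hence
$$\int_0^\pi|r|\le0.7+(\pi-2)(0.35+0.84)/2<1.38.$$
The limit of $v_1$ is therefore bounded below by a positive constant on $[z,\infty)$, as required. ∎

## C A lemma on expected length when the error variance is unknown

In the remaining appendices, $\sigma$ is unknown and $m\ge1$ is fixed. Write
$$K^*g(x)=\int K(x,\psi)g(\psi)\,d\psi=E\{R^2(\phi*g)(xR)\}.$$
Let $\chi_j$ denote the square root of a $\chi^2_j$ variable. Random variables appearing together in a product are taken to be independent. For any bounded function $f$,
$$E\{R^2f(R)\}=E\,f(\chi_{m+2}/\sqrt m). \tag{9}$$

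The next lemma expresses the fact that $K$ attenuates frequency $\Omega$, near $\psi=0$, by about $e^{-\pi\Omega^2/4}$. Part (a) is used for the construction and part (b) for the matching bound.

**Lemma 3.** *Let $f$ be a real even function such that $\hat f$ is smooth with compact support. In each of the two cases below there are real even Schwartz functions $f_\Omega$ such that, for every $N$,*
$$\sup_y(1+|y|)^N|f_\Omega(y)-f(y)|=O(\Omega^{-4})\qquad\text{as }\Omega\to\infty, \tag{10}$$
*and $g_\Omega(\psi)=\Omega f_\Omega(\Omega\psi)$ has the stated property.*

*(a) If $\hat f$ vanishes outside $[-1,1]$, then $g_\Omega=Kd$ for an even Lipschitz function $d$ that satisfies, for every $N$ and almost every $x$,*
$$|d(x)|+|d'(x)|\le C\,\Omega^2e^{\pi\Omega^2/4}(1+|x|)^{-N}.$$

*(b) If $\hat f$ vanishes on $[-1,1]$, then for every $\beta\in(0,\pi/2)$,*
$$|K^*g_\Omega(x)|\le C\,\Omega^2e^{-\beta\Omega^2/2}(1+|x|)^{-(m+2)}.$$

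*Proof.* A smooth even function is a smooth function of the square of its argument (Whitney [15]). So $\hat f(\omega)=H(\omega^2)$ for a real smooth $H$ with compact support. We may take this support in $(-\infty,1]$ in case (a) and in $[1,\infty)$ in case (b). Let
$$\check H(p)=\frac1{2\pi}\int e^{i\lambda p}H(\lambda)\,d\lambda,$$
which is entire. Put $\nu=\Omega^2/2$ and define
$$\check H_\nu(p)=\check H\{\nu\operatorname{arsinh}(p/\nu)\}\exp\{-\operatorname{arsinh}^2(p/\nu)\},\qquad \hat f_\Omega(\omega)=\int e^{-i\omega^2p}\check H_\nu(p)\,dp .$$
Since $\check H_\nu(-p)$ is the complex conjugate of $\check H_\nu(p)$, the function $f_\Omega$ is real and even.

We first show that every Schwartz seminorm of $\check H_\nu-\check H$ is $O(\nu^{-2})$. For $|p|\le\nu$, we have $|\nu\operatorname{arsinh}(p/\nu)|\ge|p|/2$. In this range, the functions $\nu\operatorname{arsinh}(p/\nu)-p$ and $\exp\{-\operatorname{arsinh}^2(p/\nu)\}-1$, and each of their derivatives, are $O\{\nu^{-2}(1+|p|)^3\}$. The rapid decrease of $\check H$ and its derivatives gives the required bound there.

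For $|p|\ge\nu$, the argument of $\check H$ has modulus at least $\nu/2$, and $\exp(-\operatorname{arsinh}^2)$ is a Schwartz function. So each derivative of $\check H_\nu$ is $O\{\nu^{-N}(|p|/\nu)^{-N}\}=O(|p|^{-N})$ for every $N$. The same holds for $\check H$, which gives the bound in this range too. The Fourier transform and composition with $\omega\mapsto\omega^2$ are continuous linear maps of Schwartz space, so (10) follows.

The substitution $p=\nu\sinh u$ gives
$$\hat g_\Omega(\omega)=\nu\int_{-\infty}^\infty\exp\{-\tfrac12\omega^2\,i\sinh u\}\,\check H(\nu u)\,e^{-u^2}\cosh u\,du. \tag{11}$$

(a) In the strip $-\pi/2\le\operatorname{Im}u\le0$, we have $\operatorname{Re}(i\sinh u)\ge0$ and $|\check H(\nu u)|\le Ce^{\pi\nu/2}$. The factor $e^{-u^2}$ allows us to move the contour to the lower edge of this strip. Use $i\sinh(u-i\pi/2)=\cosh u$ and $\cosh(u-i\pi/2)=-i\sinh u$, substitute $r=\cosh u-1$, and take real parts. We obtain
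$$\hat g_\Omega(\omega)=\int_0^\infty e^{-(1+r)\omega^2/2}\mu(r)\,dr,\qquad |\mu(r)|\le C\nu e^{\pi\nu/2}\exp\{-\operatorname{arcosh}^2(1+r)\},$$
with $\mu$ continuous. In particular, $|\mu(r)|\le C\nu e^{\pi\nu/2}(1+r)^{-N}$ for every $N$.

Let $U$ be uniform on $[-1,1]$. Let $B>0$ satisfy $B^2\sim\text{Beta}(3/2,(m-1)/2)$, with $B=1$ when $m=1$. Then $E(B^{-2})=m$, and $\chi_{m+2}BU$ has the distribution of $\chi_3U$, which is $N(0,1)$. Let $d_r$ be the density of $\sqrt{mr}\,BU$. By (9), $Kd_r$ is the $N(0,1+r)$ density. Thus $g_\Omega=Kd$, where
$$d(x)=\int_0^\infty\mu(r)d_r(x)\,dr=E\Big\{\frac1{mB}\int_{|x|/B}^\infty\mu(u^2/m)\,du\Big\}.$$
It follows that $|d'(x)|\le\sup_{r\ge x^2/m}|\mu(r)|$ for $x\ne0$. Since $d$ vanishes at infinity, this proves (a).

(b) Put $V=1+i\sinh u$. By (11), $\phi*g_\Omega$ is a mixture of the functions $(2\pi V)^{-1/2}\exp\{-x^2/(2V)\}$. By (9),
$$K^*g_\Omega(x)=\frac{\nu}{\sqrt{2\pi}}\int_{-\infty}^\infty\frac{V^{(m+1)/2}}{(V+x^2/m)^{(m+2)/2}}\,\check H(\nu u)\,e^{-u^2}\cosh u\,du,$$
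with principal branches. For $u=u_1+iu_2$ with $0\le u_2\le\beta$,
$$V=1-\cosh u_1\sin u_2+i\sinh u_1\cos u_2 .$$
This is real only when $u_1=0$, and it is then at least $1-\sin\beta$. As $u_1\to\pm\infty$, its modulus tends to infinity and its argument tends to $\pm(\pi/2+u_2)$, uniformly in $u_2$. Hence $|V|\ge c$ and $|\arg V|\le\pi-c$ throughout the strip, so $|V+x^2/m|\ge c(1+x^2)$.

We may therefore move the contour to $\operatorname{Im}u=\beta$. On this line $|\check H(\nu u)|\le Ce^{-\beta\nu}$, which proves (b). ∎

## D Proof of Theorem 4: construction of the intervals

Fix $\gamma\in(0,1/4)$ and a kernel $k$ as in Appendix B. Put
$$\Omega^2=\frac2\pi(1-4\gamma)\log(1/\eta),\qquad A_0=\Omega^2e^{\pi\Omega^2/4},\qquad Q=\eta^{-\gamma}.$$
Then $\eta A_0^2Q^3=\Omega^4\eta^\gamma\to0$.

Apply Lemma 3(a) with $f=k$. Since $\int d=\int Kd\to1$, we may multiply $d$ by a constant $4t+o(1)$ so that $\int d=4t$. By (10) and $k\ge0$,
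$$Kd(\psi)\ge-C\Omega^{-3}(1+|\psi|)^{-2},\qquad Kd(0)\sim4t\,\Omega k(0). \tag{12}$$

Define
$$v_1(y)=\frac12\sum_{j\ge0}\big\{d(y-(2j+1)t)-d(y+(2j+1)t)\big\}.$$
This function is odd, with $\Delta v_1=d$ and $|v_1|+|v_1'|\le CA_0$. For $y>0$ and every $N$,
$$v_1(y)-1=P(y)+O\{A_0(1+y)^{-N}\},\qquad P(y)=\frac12\sum_{j\in\mathbb Z}d(y+(2j+1)t)-1 .$$
The function $P$ has period $2t$ and mean zero, and $|P|\le CA_0$. Define $v$ by (8). Condition (a) of Lemma 2 holds with $A=CA_0$.

We claim that
$$\sup_\psi|K\Delta(v-v_1)(\psi)|=o(\eta). \tag{13}$$
This step depends on the randomness of $R$. The density of $R$ is proportional to $r^{m-1}e^{-mr^2/2}$, and $x\,\partial_x\phi(xr-\psi)=r\,\partial_r\phi(xr-\psi)$. Repeated integration by parts in $r$ gives
$$x^j\partial_x^jK(x,\psi)=E\{R^2p_j(R)\phi(xR-\psi)\}$$
for polynomials $p_j$ that depend only on $m$. Consequently
$$\int_{|x|\ge Q/3}|\partial_x^jK(x,\psi)|\,dx\le(3/Q)^jE\{R\,|p_j(R)|\}\qquad\text{for all }\psi .$$

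The periodic mean-zero antiderivatives of $P$, of each fixed order, are $O(A_0)$. Integrating by parts $N$ times, we obtain
$$\int_0^\infty P(y)\{1-\chi(y/Q)\}K(y\pm t,\psi)\,dy=O(A_0Q^{-N}),$$
uniformly in $\psi$. The nonperiodic remainder of $v_1-1$ contributes $O(A_0Q^{-N})$ directly, and the negative half-line is treated by symmetry. Taking $N$ large proves (13).

By (12) and (13), Lemma 2 applies. The resulting interval has loss at most $\{1+o(1)\}(m+1)\eta^2/(m+t^2)$ and gain at least $\{1+o(1)\}4\eta\,\Omega k(0)/E(R)$. Choose
$$\eta=(1-\gamma)\sqrt{\epsilon(m+t^2)/(m+1)},$$
so that $\Omega^2\sim(1-4\gamma)\log(1/\epsilon)/\pi$. Let $\epsilon\downarrow0$, then let $\gamma\downarrow0$ and use (7). This shows that the gain stated in Theorem 4 is attained asymptotically within the restricted class of intervals. ∎

## E Proof of Theorem 4: the bound for all confidence sets

Consider any $1-\alpha$ confidence set with loss at most $\epsilon$, and let $G_0$ be its gain. Fix $\gamma\in(0,1)$ and put
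$$h=\sqrt{\frac{\epsilon}{(m+1)(m+t^2)}},\qquad \Omega^2=\frac2\pi(1+\gamma)\log(1/h).$$
All limits below are as $\epsilon\downarrow0$, and none of the error terms depends on the confidence set. We weight the coverage constraints by a function $\lambda$ and the expected length by a measure $\Pi$.

### The weight on coverage

For $u\ge0$, let $S(u)=E\exp(-u\sqrt m\,\chi_{m+3})$. Then $S(0)=1$, $S$ is decreasing, and
$$c(1+u)^{-(m+3)}\le S(u)\le C(1+u)^{-(m+3)},\qquad 0\le S''(u)\le CS(u).$$
The duplication formula for the gamma function shows that $\chi_{m+2}\chi_{m+3}$ has the Gamma$(m+2,1)$ distribution. By (9),
$$E\{R^2S(|x|R)\}=(1+|x|)^{-(m+2)}. \tag{14}$$
Integrating (14) over $x>0$ gives $\int_0^\infty S=1/\{(m+1)E(R)\}$.

Put $c_t=(1+t^2/m)^{1/2}$ and $\lambda(\psi)=\sqrt{2\pi}\,c_t^{m+2}S(hc_t|\psi|)$. A change of scale in the density of $R$, followed by (14), gives
$$\Lambda(x,y):=E\{R^2\phi((x-y)R)\,\lambda(yR)\}=\{w(x-y)+h|y|\}^{-(m+2)}. \tag{15}$$

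### Averaging over the scale parameter

We use the Hunt–Stein averaging argument. Let $p(x,y,s)$ be the probability that the set contains $ys/\sqrt n$, given $\hat\Sigma=s$ and $\bar Y=xs/\sqrt n$. Then
$$\ell(\psi,\sigma)=\iint E\{R^2\phi(xR-\psi)\,p(x,y,\sigma R)\}\,dx\,dy .$$
Integrating the coverage constraint against $\lambda$ gives
$$\iint E\{R^2\phi((x-y)R)\lambda(yR)\,p(x,y,\sigma R)\}\,dx\,dy\ \ge\ (1-\alpha)\int\lambda\ =\ \iint\Lambda p_0,$$
where $p_0(x,y)=\mathbf 1(|x-y|\le t)$.

Let $p_N(x,y,r)=(2N)^{-1}\int_{-N}^Np(x,y,e^ur)\,du$. Then $|p_N(x,y,r)-p_N(x,y,1)|\le|\log r|/N$. Let $\bar p$ be a weak-star subsequential limit of $p_N(\cdot,\cdot,1)$ in $L^\infty(\mathbb R^2)$. Average the last two displays over $\log\sigma\in[-N,N]$ and pass to the limit. In the length formula, first restrict $y$ to a bounded interval and afterwards use monotone convergence.

With $\bar\ell(\psi)=\iint K(x,\psi)\bar p(x,y)\,dx\,dy$, we obtain $0\le\bar p\le1$ and
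$$\bar\ell(\psi)\le\ell_0(1+\epsilon/2)\ \text{ for all }\psi,\qquad \bar\ell(0)\le\ell_0(1-G_0/2),\qquad \iint\Lambda(\bar p-p_0)\ge0. \tag{16}$$
Here we have used $\sqrt{1+u}\le1+u/2$.

### The weight on expected length

Let $W(y)=k(\gamma y)/k(0)$, for any fixed kernel $k$ from Appendix B. Then $0\le W\le1=W(0)$, and $\hat W$ is supported in $[-\gamma,\gamma]$. Apply Lemma 3(b) to $f(y)=2W(y)\cos\{(1+\gamma)y\}$. Put $S_h(\psi)=S(h|\psi|)$ and $\psi_j=2\pi j/\{(1+\gamma)\Omega\}$. With $\delta_u$ denoting unit mass at $u$, define
$$\Pi(d\psi)=S_h(\psi)\,d\psi+(1-\gamma)\Big[\psi_1\sum_{j\in\mathbb Z}W(\Omega\psi_j)\,\delta_{\psi_j}(d\psi)+(f_\Omega-f-W)(\Omega\psi)\,d\psi\Big].$$

This measure is nonnegative for small $\epsilon$. On $|\psi|\le1$, the density of its continuous part is at least $\gamma-o(1)$, by (10). On $|\psi|>1$, this density is at least $c(1+|\psi|)^{-(m+3)}-C(\Omega|\psi|)^{-(m+3)}$. Also,
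$$\Pi(\{0\})=\frac{2\pi(1-\gamma)}{(1+\gamma)\Omega},\qquad \Pi(\mathbb R)=\frac{2}{h(m+1)E(R)}+O(1). \tag{17}$$

Put $M(x)=\int K(x,\psi)\,\Pi(d\psi)$ and $Z=Z(x)=1+h|x|$. We claim that, uniformly in $x$,
$$|M(x)-Z^{-(m+2)}|\le o(\sqrt h)\,(1+|x|)^{-(m+2)}+Ch^2Z^{-(m+2)}. \tag{18}$$
By Poisson summation, the measure in square brackets equals the tempered distribution
$$f_\Omega(\Omega\psi)+W(\Omega\psi)\sum_{|j|\ge2}e^{ij(1+\gamma)\Omega\psi}.$$
We treat these two terms and $S_h$ in turn.

1. Apply Lemma 3(b) with $\pi/\{2(1+\gamma)\}<\beta<\pi/2$. The first term contributes $o(\sqrt h)(1+|x|)^{-(m+2)}$ to $M$.

2. The convolution of $\phi$ with the second term has Fourier transform $e^{-\omega^2/2}\Omega^{-1}\sum_{|j|\ge2}\hat W\{\omega/\Omega-j(1+\gamma)\}$. This is supported in $|\omega|\ge2\Omega$, so it and each of its derivatives have $L^1$ norm $O(e^{-\Omega^2})$. The convolution is therefore bounded in modulus by $Ce^{-\Omega^2}S(|\psi|)$. Since $e^{-\Omega^2}=o(\sqrt h)$, (14) shows that this term also contributes $o(\sqrt h)(1+|x|)^{-(m+2)}$.

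3. We have $\phi*S_h-S_h=S_h''*J_0$, where $J_0(y)=\int_{|y|}^\infty\Phi(-u)\,du$ and $S_h''=2hS'(0)\delta_0+h^2S''(h|\cdot|)$. Hence $|\phi*S_h-S_h|(\psi)\le ChS(|\psi|)+Ch^2S_h(\psi)$. By (14), $K^*S_h(x)$ differs from $Z^{-(m+2)}$ by at most $Ch(1+|x|)^{-(m+2)}+Ch^2Z^{-(m+2)}$.

This proves (18). Define $r=r(x)$ by $M=(Z+r)^{-(m+2)}$. Since $Z\le1+|x|$, (18) gives
$$|r|\le Z\Big\{o(\sqrt h)\Big(\frac{Z}{1+|x|}\Big)^{m+2}+Ch^2\Big\}.$$
Therefore $\sup_x|r|/Z\to0$. Since $m\ge1$, we also have
$$\int Z^{-(m+3)}r^2\,dx\le o(h)\int(1+|x|)^{-(m+1)}dx+Ch^4\int Z^{-(m+1)}dx=o(h). \tag{19}$$

### Comparison with the standard interval

By (16),
$$\frac{\ell_0}2\big\{\epsilon\,\Pi(\mathbb R)-G_0\,\Pi(\{0\})\big\}\ \ge\ \int(\bar\ell-\ell_0)\,d\Pi\ \ge\ \iint(\bar p-p_0)(M-\Lambda)\,dx\,dy. \tag{20}$$
Fix $x$ and put $\xi=x-y$. By (15), $\Lambda=\{Z+r+D(\xi)\}^{-(m+2)}$, where
$$D(\xi)=w(\xi)-1+h(|x-\xi|-|x|)-r .$$
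Apart from the points $\xi=\pm t$, the last integrand in (20) can be negative only on the set $\mathcal S_x$ where $D(\xi)$ and $w(\xi)-1$ have opposite signs. On this set,
$$|D(\xi)|+|w(\xi)-1|\le h|\xi|+|r| .$$
Now $|w(\xi)-1|\ge c\,\big||\xi|-t\big|$. So, for small $h$, both $\big||\xi|-t\big|$ and $|D(\xi)|$ are at most $C(h+|r|)=o(Z)$ on $\mathcal S_x$. By the mean value theorem, the right-hand side of (20) is at least
$$-\{1+o(1)\}(m+2)\int Z^{-(m+3)}I(x)\,dx,\qquad I(x)=\int_{\mathcal S_x}|D(\xi)|\,d\xi .$$

If $|r|>\gamma h$, then $I(x)\le C(h+|r|)^2\le Cr^2$. By (19), these values of $x$ contribute $o(h)$.

If $|r|\le\gamma h$, then $\mathcal S_x$ lies within $O(h)$ of $\pm t$. There, $D$ increases with $|\xi|$ at rate $\{1+o(1)\}w'(t)$, and $|D(\pm t)|\le h(t+\gamma)$. Near each of the points $\pm t$, the set $\mathcal S_x$ is the interval between that point and the zero of $D$. Adding the two contributions gives
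$$I(x)\le\{1+o(1)\}h^2(t+\gamma)^2/w'(t).$$

Finally, $w'(t)=t/(m+t^2)$ and $(m+2)\int Z^{-(m+3)}dx=2/h$. Substituting in (20), and using (17) and $\ell_0=2tE(R)$, we obtain
$$G_0\,\frac{2\pi(1-\gamma)}{(1+\gamma)\Omega}\ \le\ \frac{2+o(1)}{E(R)}\Big\{\frac{\epsilon}{h(m+1)}+h(m+t^2)\Big(1+\frac\gamma t\Big)^2\Big\}.$$
The expression in braces equals $\{1+(1+\gamma/t)^2\}\sqrt{\epsilon(m+t^2)/(m+1)}$. Also $\Omega^2\sim(1+\gamma)\log(1/\epsilon)/\pi$. Taking the supremum over confidence sets, and letting $\epsilon\downarrow0$ and then $\gamma\downarrow0$, gives
$$\limsup_{\epsilon\downarrow0}\frac{G_n(\epsilon)}{\sqrt{\epsilon\log(1/\epsilon)}}\le\frac{2}{\pi^{3/2}E(R)}\sqrt{\frac{m+t^2}{m+1}} .$$
Together with Appendix D, this proves Theorem 4. ∎
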